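# Parametric Iteration in Linear Dynamic Logic: All Regular Cost Functions at the Complexity of LTL

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Parametric Linear Dynamic Logic (PLDL), parameters bound the time that a temporal operator may take. We move the parameters into the regular expressions. The resulting logic BLDL has a freely nestable bounded iteration $r^{\le x}$ and an $\omega$-iteration. Up to a change of the bound, its positive formulas define exactly the regular cost functions over infinite words.

We show that this gain has no price in complexity. For formulas in which no parameter occurs both positively and negatively, the existence of a suitable valuation is PSPACE-complete for model checking and 2EXPTIME-complete for realizability. Both results extend to assume-guarantee specifications, where a strategy may depend on the valuation of the assumption. In contrast, model checking becomes EXPSPACE-hard if the valuation is prescribed, or if parameters may bound iterations from below.

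## 1 Introduction

Linear Temporal Logic (LTL) has a PSPACE-complete model checking problem and a 2EXPTIME-complete realizability problem. A long line of work asks how much can be added to LTL at this price. Linear Dynamic Logic (LDL) adds regular expressions and reaches all $\omega$-regular languages [7]. Parametric LTL [1] and PROMPT-LTL [17] add time bounds whose values are left open. Faymonville and Zimmermann [9] combined both extensions in PLDL and showed that the complexities remain the same.

LDL exhausts its natural class of properties, but PLDL does not. The counterpart of the $\omega$-regular languages for properties with an unspecified bound is the class of *regular cost functions*, which is defined by automata with counters and by cost monadic second-order logic [4, 16]. PLDL only measures elapsed time. It cannot bound the number of events that may lie arbitrarily far apart, such as failures, retries, or overtakings in an arbiter.

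Regular expressions suggest a remedy. Let $r^{\le x}$ denote at most $x$ iterations of $r$, a parametric version of the counted repetition of industrial specification languages. Then

$$[\mathtt{tt}^*]\big(\mathit{req}\to\langle((\neg \mathit{other})^*;\mathit{other})^{\le x};(\neg \mathit{other})^*\rangle\,\mathit{resp}\big)$$

says that at most $x$ other clients are served while a request waits, however long this takes. Nesting, as in $((\mathit{send};\mathit{wait}^*;\mathit{fail})^{\le x};\mathit{reconnect})^{\le x'}$, gives hierarchies of budgets. We add this operator to PLDL, together with the looping operator of dynamic logic [26], and call the result BLDL, after the B-regular expressions of [3].

We prove the following for formulas in which no parameter occurs with both polarities.

1. Up to a change of the bound, positive BLDL formulas define exactly the regular cost functions over infinite words (Theorem 2).
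2. Model checking is PSPACE-complete and realizability is 2EXPTIME-complete, also in the assume-guarantee form defined in Section 2 (Theorems 3 and 4). Without an assumption, exponential and doubly-exponential parameter values suffice, respectively (Corollary 1).
3. Model checking is EXPSPACE-hard for the fixed valuation $x=2$, and also in the presence of the dual operator $r^{\ge x}$ (Theorem 5).

Thus, deciding whether *some* valuation works is strictly easier than checking a *given* one.

The algorithms for PLDL rest on the alternating color technique [17], in which one coloring of the trace approximates all bounds. Zimmermann [30] extended it to costs recorded in the trace, and described general cost function formalisms as too complex for verification and synthesis. The technique does not apply here, as the number of iterations depends on how an expression is matched. Fijalkow et al. [11] solve assume-guarantee synthesis for PROMPT-LTL with one system for all environments. We do not treat that variant.

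On the side of cost functions, the closest complexity results concern finite words. Limitedness of nested distance desert automata is in PSPACE (Kirsten [14]), and so is boundedness for cost LTL (Kuperberg [15]), which captures only the first-order fragment. Bojańczyk [2] and Colcombet and Fijalkow [5] resolve the non-determinism of cost automata on finite words through $\omega$-regular games. History-deterministic cost automata on infinite words go back to Colcombet (see [28]), and we claim no novelty for decidability alone. Our contribution is to obtain the complexities of LTL for an expressively complete logic.

For model checking, we adapt Kirsten's algebraic method to a pair of Büchi cost automata, one of which is exponentially large. For realizability, we give a variant of Safra's construction [23] that selects, online, a part of the run graph of polynomial width. All its paths are cheap, and it contains an accepting run whenever there is a cheap accepting run.

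## 2 BLDL

Fix a finite set $P$ of atomic propositions and a set $\mathcal V$ of variables. The syntax of BLDL is

$$\varphi ::= p\mid\neg\varphi\mid\varphi\wedge\varphi\mid\langle r\rangle\varphi\mid\langle r\rangle_{\le z}\varphi\mid r^\omega,\qquad r::=\phi\mid\varphi?\mid r+r\mid r;r\mid r^*\mid r^{\le z},$$

where $p\in P$, $z\in\mathcal V$, and $\phi$ is propositional. We use the usual Boolean abbreviations, $[r]\varphi=\neg\langle r\rangle\neg\varphi$, and $[r]_{\le z}\varphi=\neg\langle r\rangle_{\le z}\neg\varphi$. The size $|\varphi|$ is the length of $\varphi$.

Let $w\in(2^P)^\omega$ and $\alpha\colon\mathcal V\to\mathbb N$. An expression $r$ denotes a relation $\mathcal R(r)$ on positions. An atom $\phi$ relates $t$ to $t+1$ if $w_t\models\phi$. A test $\psi?$ relates $t$ to itself if $\psi$ holds at $t$. The operators $+$, $;$ and $^*$ are union, composition and reflexive-transitive closure, and $\mathcal R(r^{\le z})=\bigcup_{0\le j\le\alpha(z)}\mathcal R(r)^j$. At position $t$,

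- $\langle r\rangle\psi$ holds if $\psi$ holds at some $t'$ with $(t,t')\in\mathcal R(r)$,
- $\langle r\rangle_{\le z}\psi$ holds if there is such a $t'\le t+\alpha(z)$, and
- $r^\omega$ holds if there are $t=t_0<t_1<\cdots$ with $(t_i,t_{i+1})\in\mathcal R(r)$ for all $i$.

We write $(w,\alpha)\models\varphi$ if $\varphi$ holds at position $0$. PLDL is the fragment without $r^{\le z}$ and $r^\omega$.

**Definition 1.** An occurrence of a subformula or variable is *positive* if it lies below an even number of negations, and *negative* otherwise. A formula is *well-formed* if no variable has occurrences of both kinds. It is *positive* if all occurrences of variables are positive.

The tests of a box lie below a negation. The syntactic condition in [9] does not count this negation, but one has to, since $[(\langle\mathtt{tt}^*\rangle_{\le x}p)?]\mathtt{ff}$ is equivalent to $[\mathtt{tt}^*]_{\le x}\neg p$. We read PLDL with this convention.

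We study two problems for well-formed formulas $\varphi_A$ and $\varphi_G$. Say that $w$ *respects* $(\alpha,\beta)$ if $(w,\alpha)\models\varphi_A$ implies $(w,\beta)\models\varphi_G$.

- **Model checking.** Given also a finite transition system $\mathcal S$, is there for every $\alpha$ a $\beta$ such that every trace of $\mathcal S$ respects $(\alpha,\beta)$?
- **Realizability.** Here $P=I\uplus O$, and in each round Player $I$ picks a subset of $I$, after which Player $O$ picks a subset of $O$. Is there for every $\alpha$ a $\beta$ and a strategy for Player $O$ all of whose outcomes respect $(\alpha,\beta)$?

For $\varphi_A=\mathtt{tt}$, these are the model checking and realizability problems of [9].

By structural induction, satisfaction is preserved when positive variables are increased and negative ones are decreased. In both problems we may therefore set the negative variables of each formula to $0$. To do so, replace $r^{\le y}$ by $\mathtt{tt}?$, and replace $\langle r\rangle_{\le y}\psi$ by $\langle r'\rangle\psi$, where $r'$ has $\mathtt{ff}?$ in place of every atom $\phi$ outside of tests. We may also give all remaining variables of a formula the same value $k\ge1$. Hence, we consider positive formulas from now on and write $w\models_k\varphi$.

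We use the following standard facts.

- A Büchi automaton with $m$ states has an equivalent deterministic parity automaton with $2^{O(m\log m)}$ states and $O(m)$ priorities [21]. It can thus be complemented within the same size bound.
- An alternating Büchi automaton with $m$ states has an equivalent non-deterministic one with $2^{O(m)}$ states [20].
- Parity games with $m$ vertices and $e$ priorities are positionally determined and solvable in time $m^{O(e)}$ [12].

The automata constructions can be carried out on-the-fly in polynomial space.

### 2.1 Priorities as Counters

Following [5], we encode nested counters by *priorities* from $\{0,\dots,2d\}$, where $d\ge1$. A non-empty finite sequence of priorities is *odd* if its maximum is odd. The *cost* $\|u\|$ of a finite or infinite sequence $u$ is the supremum of all $m$ such that some infix of $u$ is a concatenation of $m$ odd sequences, which we call blocks. The cost of a path is that of its sequence of priorities.

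Cost does not increase when passing to an infix, and it is invariant under reversal. Furthermore:

- **(C1)** $\|uv\|\le\|u\|+\|v\|$. Indeed, one of the two parts of a block crossing the border is odd.
- **(C2)** If $u_1,u_2,\dots$ have the same even maximum and cost at most $B$, then $\|u_1u_2\cdots\|\le2B$. Indeed, blocks avoid that maximum.

Call $u$ *$k$-balanced* if no infix with odd maximum $c$ contains $c$ more than $k$ times. Every $u$ with $\|u\|\le k$ is $k$-balanced.

Next, we recall the scores used in [2, 13]. Given $k\ge1$, let $b=k+1$ and $H=b^d$. For $j<d$ and $s\in\mathbb N$ put

$$f_{2j}(s)=b^j\lfloor s/b^j\rfloor,\qquad f_{2j+1}(s)=b^j(\lfloor s/b^j\rfloor+1),\qquad f_{2d}(s)=0,$$

and let $f_c(\infty)=\infty$. These maps are monotone. For a finite sequence $u$, the map $f_u$ applies them in the order given by $u$.

**Lemma 1.**
1. If $s_0,\dots,s_m<K$ and $f_{c_i}(s_{i-1})\le s_i$ for all $i$, then $\|c_1\cdots c_m\|<K$.
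2. If a finite $u$ is $k$-balanced, then $f_u(0)<H$, $f_u(H)<2H$, and $\|u\|<H$.

*Proof.* Along a block with maximum $2j+1$, the number $\lfloor s/b^j\rfloor$ never decreases and increases at least once. This gives the first claim.

In base $b$, priority $2j+1$ increments digit $j$, and every larger priority clears it. Starting from $0$ or $H$, a $k$-balanced sequence therefore causes no carry. This gives the two bounds on $f_u$. The bound on $\|u\|$ then follows from the first claim. ∎

A *priority automaton* $\mathfrak A=(Q,\Sigma,q_0,\Delta)$ has transitions $\Delta\subseteq Q\times\Sigma\times\{0,\dots,2d\}\times Q$. Those of the top priority $2d$ are *accepting*, and a run is accepting if it takes infinitely many of them. Let $L_k(\mathfrak A)$ be the set of words with an accepting run of cost at most $k$. If no odd priority occurs, then $\mathfrak A$ is an ordinary Büchi automaton.

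A *graph* over a finite set $V$ is a sequence $\Gamma=\Gamma_0\Gamma_1\cdots$ of subsets of $V\times\{0,\dots,2d\}\times V$. A triple $(v,c,v')\in\Gamma_t$ is an edge of priority $c$ from $(v,t)$ to $(v',t+1)$. Let $\|\Gamma\|$ be the supremum of the costs of all paths, wherever they start. We call $\Gamma$ *even* if on every infinite path the largest priority occurring infinitely often is even. If $\|\Gamma\|$ is finite, then $\Gamma$ is even.

The *triple* of a non-empty finite path consists of its source, its maximal priority and its target. Sets of triples are called *profiles*. They form a finite monoid under

$$XY=\{(p,\max(c,c'),q)\mid(p,c,r)\in X,\ (r,c',q)\in Y\text{ for some } r\}.$$

The profile of a segment of $\Gamma$ is the set of triples of the paths traversing it.

A Büchi automaton with $O(|V|d)$ states recognizes the graphs that are not even. So the even graphs are recognized by a deterministic parity automaton $\mathfrak P$ with exponentially many states and polynomially many priorities in $|V|d$. We place its priorities on transitions and write $\|\Gamma\|_{\mathfrak P}$ for the cost of its run on $\Gamma$. The next lemma is a form of the transfer principle of [5].

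**Lemma 2.** We have $\|\Gamma\|\le|V||\mathfrak P|(\|\Gamma\|_{\mathfrak P}+1)$. Conversely, for every $k$ there is a $K$ such that $\|\Gamma\|\le k$ implies $\|\Gamma\|_{\mathfrak P}\le K$.

*Proof.* Suppose a path has $|V||\mathfrak P|m$ consecutive blocks. Then $m+1$ of their borders agree on the element of $V$ and on the state of $\mathfrak P$. Repeating any of the $m$ segments between these borders forever yields a graph that is not even. So the run of $\mathfrak P$ is odd on each segment, and $\|\Gamma\|_{\mathfrak P}\ge m$.

Now suppose the run of $\mathfrak P$ has sufficiently many consecutive blocks. By Ramsey's theorem, there are borders $t_0<\dots<t_{k+1}$ with the same state of $\mathfrak P$ such that all segments $[t_i,t_j)$ have the same profile $Y$. As $k\ge1$, this profile is idempotent. Repeating $[t_0,t_1)$ forever yields a rejected graph, so some power of $Y$, and hence $Y$, contains a triple $(v,c,v)$ with $c$ odd. Concatenating $k+1$ paths with this triple shows $\|\Gamma\|>k$. ∎

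**Lemma 3.** Let $\mathfrak M$ be a Büchi automaton reading pairs $(w,\Gamma)$. There is a priority automaton $\mathfrak N$ with $|\mathfrak M|\,2^{\mathrm{poly}(|V|d)}$ states and $\mathrm{poly}(|V|d)$ priorities such that:
1. for every $k$ there is a $K$ such that $w\in L_K(\mathfrak N)$ whenever $\mathfrak M$ accepts some $(w,\Gamma)$ with $\|\Gamma\|\le k$;
2. if $w\in L_k(\mathfrak N)$, then $\mathfrak M$ accepts some $(w,\Gamma)$ with $\|\Gamma\|\le|V||\mathfrak P|(2k+1)$.

*Proof.* The automaton guesses $\Gamma$, simulates $\mathfrak M$ and $\mathfrak P$, and copies the priorities of $\mathfrak P$. At some point it picks an even $c$ and forbids larger priorities of $\mathfrak P$ from then on. Afterwards, it waits alternately for an accepting state of $\mathfrak M$ and for priority $c$. It raises each awaited occurrence of $c$ to a new, even top priority.

If $\|\Gamma\|\le k$, then $\Gamma$ is even, so a suitable $c$ exists. Raising priorities to the top does not increase the cost, and Lemma 2 gives the first claim.

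Conversely, take an accepting run of cost at most $k$. After $c$ is picked, the blocks of the run of $\mathfrak P$ avoid $c$ and are thus unaffected by the raising. So this run has cost at most $k$ both before and after that point. Now apply (C1) and Lemma 2. ∎

## 3 From BLDL to Priority Automata

Fix a positive formula $\varphi$ of size $n$ and let $d=n+1$. Let $M$ be the set of occurrences of *modal* subformulas, that is, those of the form $\langle r\rangle\psi$, $\langle r\rangle_{\le x}\psi$ or $r^\omega$, including the ones inside tests. Let $\Lambda=2^{P\cup M}$. A *labeling* of $w$ is a word $\lambda\in\Lambda^\omega$ with $\lambda_t\cap P=w_t$ for all $t$.

We translate both satisfaction and violation of $\varphi$ into automata.

**Theorem 1.** The following automata have polynomially many priorities and can be constructed on-the-fly in polynomial space.

1. A priority automaton $\mathfrak N_\varphi$ with $2^{\mathrm{poly}(n)}$ states such that
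   - for every $k$ there is a $K$ such that $w\models_k\varphi$ implies $w\in L_K(\mathfrak N_\varphi)$, and
   - $w\in L_k(\mathfrak N_\varphi)$ implies $w\models_{K}\varphi$ for $K=2^{\mathrm{poly}(n)}(k+1)$.
2. A Büchi automaton $\mathfrak M_\varphi$ with $2^{\mathrm{poly}(n)}$ states and a priority automaton $\mathfrak B_\varphi$ with $\mathrm{poly}(n)$ states such that, for some $\kappa=O(n)$,
   - if $w\not\models_{\kappa(k+1)}\varphi$, then $w$ has a labeling in $L(\mathfrak M_\varphi)\setminus L_k(\mathfrak B_\varphi)$, and
   - if $w$ has a labeling in $L(\mathfrak M_\varphi)\setminus L_{(k+1)^d}(\mathfrak B_\varphi)$, then $w\not\models_k\varphi$.

Every subformula is a Boolean combination of elements of $P\cup M$, so it has a truth value in each letter of $\Lambda$. For $\delta\in M$ we write $\lambda,t\Vdash_k\delta$ if $\delta$ holds at $t$ when the truth of its tests and of its argument is read off $\lambda$, and its remaining variables have value $k$. A negative $\delta$ has no remaining variables, so $k$ is irrelevant for it.

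A labeling $\lambda$ is a *$k$-proof* if $\varphi$ is true in $\lambda_0$ and, for all $t$,

- $\lambda,t\Vdash_k\delta$ for every positive $\delta\in\lambda_t$, and
- $\lambda,t\not\Vdash_k\delta$ for every negative $\delta\notin\lambda_t$.

It is a *$k$-refutation* if $\varphi$ is false in $\lambda_0$ and the two conditions hold with "positive" and "negative" exchanged.

**Lemma 4.** A word $w$ has a $k$-proof if and only if $w\models_k\varphi$. It has a $k$-refutation if and only if $w\not\models_k\varphi$.

*Proof.* The labeling by the actual truth values is a $k$-proof or a $k$-refutation, according to whether $\varphi$ holds. Conversely, each modal operator is monotone in its tests and its argument, and these share its polarity. By induction, a $k$-proof therefore under-approximates the truth of positive subformulas and over-approximates that of negative ones. For a $k$-refutation the roles are exchanged. ∎

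**Lemma 5.** For each $\delta\in M$ there is a priority automaton $\mathfrak A_\delta$ over $\Lambda$ with $O(n)$ states such that, for some $\kappa=O(n)$,
1. $\lambda,t\Vdash_k\delta$ implies $\lambda_t\lambda_{t+1}\cdots\in L_{(k+1)^d}(\mathfrak A_\delta)$, and
2. $\lambda_t\lambda_{t+1}\cdots\in L_k(\mathfrak A_\delta)$ implies $\lambda,t\Vdash_{\kappa(k+1)}\delta$.

If $\delta$ is negative, then $\mathfrak A_\delta$ has no odd priorities.

*Proof.* As in [9], apply the Thompson construction to the expression $r$ of $\delta$. A test becomes an $\varepsilon$-edge that is enabled if the test is true in the current letter.

Let the *height* $h$ of a subexpression $s^{\le x}$ be the nesting depth of bounded iterations in it, ignoring tests. Thus $1\le h<d$. This subexpression gets an entry, a hub and an exit, with four $\varepsilon$-edges:

- from the entry to the hub and from the hub to the exit, of priority $2h$;
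- from the hub to the entry of $s$, of priority $2h-1$;
- from the exit of $s$ to the hub, of priority $0$.

All other edges of the construction have priority $0$. For $\langle r\rangle\psi$, add an $\varepsilon$-edge testing $\psi$ from the exit of $r$ to a sink, which loops on all letters with priority $2d$. For $r^\omega$, add an $\varepsilon$-edge of priority $2d$ from the exit of $r$ to its entry.

Now let $(p,a,c,q)$ be a transition if some walk from $p$ to $q$ with maximal priority $c$ consists of $\varepsilon$-edges enabled by $a$, followed by one edge reading $a$. This can be decided in polynomial time. The walk can be chosen with at most $\ell$ edges, where $\ell$ is twice the number of states.

If $\lambda,t\Vdash_k\delta$, the witnessing walk is $k$-balanced. Indeed, an infix with maximum $2h-1$ stays inside one visit to a subexpression of height $h$, where that priority counts iterations. Replacing groups of edges by their maxima does not increase the cost. So Lemma 1 gives the first claim.

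Conversely, expand every transition of an accepting run of cost at most $k$ into at most $\ell$ edges. Consider a visit to a subexpression of height $h$ with $m$ iterations. Among the transitions lying strictly inside the visit, at least $m/\ell-2$ have priority $2h-1$, and none has a larger one. Hence $m\le\ell(k+2)$, which gives the second claim.

For $\langle r\rangle_{\le x}\psi$, treat the bounded iterations of $r$ as stars, give priority $1$ to the letter-reading edges of $r$, and add the sink as before. The cost of an accepting run is then the length of the match. A match of length at most $k$ needs at most $k$ iterations of any subexpression, since empty iterations can be dropped. ∎

*Proof of Theorem 1.* We start with the second part. The automaton $\mathfrak M_\varphi$ checks that $\varphi$ is false in $\lambda_0$, and that $\mathfrak A_\delta$ accepts from every position $t$ at which a negative $\delta$ is in $\lambda_t$. An alternating Büchi automaton with polynomially many states can do so. The automaton $\mathfrak B_\varphi$ waits with priority $0$, picks a position $t$ and a positive $\delta\notin\lambda_t$, and continues as $\mathfrak A_\delta$. By Lemma 5, every $\kappa(k+1)$-refutation is in $L(\mathfrak M_\varphi)\setminus L_k(\mathfrak B_\varphi)$, and every word in $L(\mathfrak M_\varphi)\setminus L_{(k+1)^d}(\mathfrak B_\varphi)$ is a $k$-refutation. Now apply Lemma 4.

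For the first part, infinitely many runs have to be merged without losing control of their cost. We use slices, as in the finite-memory results of [27, 10]. Let $\mathfrak A$ be the disjoint union of the $\mathfrak A_\delta$ for positive $\delta$, let $Q$ be its set of states, and let $V=Q\times\{0,1\}$. Consider the following conditions on a labeling $\lambda$ and a graph $\Gamma$ over $V$.

- (a) The formula $\varphi$ is true in $\lambda_0$, and there are no $t$ and negative $\delta\notin\lambda_t$ such that $\mathfrak A_\delta$ accepts from $t$.
- (b) Every edge in $\Gamma_t$ projects to a transition of $\mathfrak A$ on $\lambda_t$, and its target has an outgoing edge.
- (c) For every positive $\delta\in\lambda_t$, a copy of the initial state of $\mathfrak A_\delta$ has an outgoing edge at time $t$.
- (d) Every infinite path of $\Gamma$ has infinitely many accepting edges.

A Büchi automaton with polynomially many states recognizes the violations of these conditions. Complement it, project $\lambda$ to $w$, and let $\mathfrak N_\varphi$ be the result of applying Lemma 3. If (a)–(d) hold and $\|\Gamma\|\le K$, then $\lambda$ is a $\kappa(K+1)$-proof. This shows the second property of $\mathfrak N_\varphi$.

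For the first property, let $\lambda$ be a $k$-proof. It satisfies (a). Put $k'=(k+1)^d$, and take $f_c$ and $H$ for the bound $k'$. It suffices to construct a graph $\Gamma$ satisfying (b)–(d) with $\|\Gamma\|<H$.

In the run graph of $\mathfrak A$ on $\lambda$, let $W$ be the set of vertices $(q,t)$ that start an accepting path of cost at most $k'$. A *goal* is an accepting edge into $W$. For every $v\in W$, fix a path from $v$ of cost at most $k'$ that ends with a goal and has no other accepting edge. Choose $0=t_0<t_1<\cdots$ such that the fixed paths starting before $t_{j+1}$ end before $t_{j+2}$.

On the vertices in the window $[t_j,t_{j+2})$, define $\mu_j$ by backward induction. If a goal leaves $v$, let $\mu_j(v)=0$. Otherwise, let $\mu_j(v)$ be the minimum of $f_c(\mu_j(v'))$ over the non-accepting edges from $v$ to a vertex $v'$ in the window, where $c$ is the priority of the edge. An empty minimum, or one that is at least $H$, is replaced by $\infty$. Applying Lemma 1.2 to the reversed fixed paths shows that $\mu_j$ is finite on all vertices of $W$ in $[t_j,t_{j+1})$.

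In copy $j\bmod2$, give each $v$ with finite $\mu_j(v)$ one outgoing edge. If a goal leaves $v$, take it, and direct it to copy $i\bmod 2$, where its target lies in $[t_i,t_{i+1})$. Otherwise, take a minimizing edge and stay in the copy. Windows that use the same copy are disjoint, so this is well-defined, and (b) and (c) hold.

A path without accepting edges stays in one window, which gives (d). Such a path has cost less than $H$, by Lemma 1.1 applied to its reversal. As blocks contain no accepting edges, we obtain $\|\Gamma\|<H$. ∎

### 3.1 Expressiveness

A *B-automaton* is a non-deterministic Büchi automaton with counters, initially $0$. Each transition increments, resets or keeps each counter. Its $k$-th language consists of the words with an accepting run on which no counter exceeds $k$. Two increasing families of languages are *equivalent* if every member of either is contained in some member of the other.

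The *regular cost functions* over infinite words are the families of B-automata up to equivalence. They are also the ones definable in cost monadic second-order logic (see [16]), although we only use automata. A positive formula $\varphi$ defines the family $\{w\mid w\models_k\varphi\}$.

**Theorem 2.** Up to equivalence, positive BLDL formulas, priority automata and B-automata define the same families, and the translations are effective.

*Proof.* To turn a priority automaton into a B-automaton, use a counter for each odd $c$, which is incremented by $c$ and reset by all larger priorities. The counters stay at most $k$ exactly on the $k$-balanced runs, so Lemma 1 applies.

Conversely, a run of a B-automaton induces a graph over its set of counters. In each step, every counter has a loop of priority $1$, $2$ or $0$, according to whether it is incremented, reset or kept. The cost of this graph is the supremum of the counter values, so Lemma 3 applies.

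By Theorem 1, it remains to translate priority automata into formulas. This is a Kleene construction as in [3]. We define expressions $E_c(p,q)$ for the paths from $p$ to $q$ with priorities at most $c$. Let $E_{-1}(p,q)$ be $\mathtt{tt}?$ if $p=q$, and $\mathtt{ff}?$ otherwise.

For $c\ge0$, consider the finite automaton that has, for every state $p$ and every transition $\tau=(p',a,c,q)$, an edge from $p$ to $q$ labeled by a fresh symbol $e_{p,\tau}$. Let $R_c(p,q)$ be a regular expression for its paths from $p$ to $q$. If $c$ is odd, replace its stars by $^{\le x}$. With $x=k$, it then still matches all those paths of length at most $k$, and it matches only finitely many paths. Next, substitute $E_{c-1}(p,p');a$ for $e_{p,\tau}$, where the letter $a$ is written as a propositional formula. Finally, let

$$E_c(p,q)=\textstyle\sum_{p'}R_c(p,p');E_{c-1}(p',q).$$

Let $x=k$. By induction on $c$, the label of every path from $p$ to $q$ with priorities at most $c$ and cost at most $k$ matches $E_c(p,q)$. For odd $c$, this uses that such a path contains $c$ at most $k$ times. Also by induction, every match labels such a path with cost bounded in terms of $k$. For odd $c$ this follows from (C1), and for even $c$ from the fact that blocks avoid $c$. Hence, the automaton is equivalent to

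$$\textstyle\bigvee_q\ \langle E_{2d}(q_0,q)\rangle\Big(\sum_{(p,a,2d,q)\in\Delta}E_{2d}(q,p);a\Big)^\omega.\qquad∎$$

PLDL is strictly weaker, for the reason known from temporal cost functions [6]. Suppose a positive PLDL formula were equivalent to "$p$ holds at most $k$ times". Let $m$ be the size of the Büchi automaton that the alternating color technique associates with it [9]. For large $k$, this automaton accepts $(\{p\}\emptyset^{2k-1})^m\emptyset^\omega$ with the color changing every $k$ steps. Pumping gives words with arbitrarily many occurrences of $p$ that satisfy the formula with bound $2k$, a contradiction.

## 4 Model Checking

**Theorem 3.** Model checking for well-formed BLDL formulas is PSPACE-complete, with or without an assumption.

Let $\mathfrak B=\mathfrak B_{\varphi_G}$, and let $\mathfrak N$ be the product of $\mathcal S$, $\mathfrak N_{\varphi_A}$ and $\mathfrak M_{\varphi_G}$, which reads labelings of traces. It copies the priorities of $\mathfrak N_{\varphi_A}$. An accepting transition of $\mathfrak N_{\varphi_A}$ is raised to a new top priority if $\mathfrak M_{\varphi_G}$ has visited an accepting state since the last raise. This does not change costs. By Theorem 1, the instance is negative if and only if

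$$\text{there is a }k\text{ such that }L_k(\mathfrak N)\not\subseteq L_K(\mathfrak B)\text{ for all }K.\tag{$*$}$$

We decide $(*)$ using the stabilization of Leung [18]. The essential point is that the nesting depth of stabilizations depends only on the small automaton $\mathfrak B$. Our bound on this depth follows the idea of Kirsten [14].

Let $Q$ and $C$ be the sets of states and priorities of $\mathfrak B$. In this section, profiles are subsets of $Q\times C\times Q$. For an idempotent profile $X$, let

$$X^\sharp=XDX,\qquad\text{where } D=\{(r,c,r)\in X\mid c\text{ even}\}.$$

Then $X^\sharp\subseteq X$. We call $X$ *unstable* if $X^\sharp\ne X$, and stable otherwise.

Write $p\to^c_Xq$ if $(p,c',q)\in X$ for some $c'\le c$. For idempotent $X$ this relation is transitive. The *$c$-classes* of $X$ are the classes of mutually related states among the states $r$ with $r\to^c_Xr$. A $c$-class is *even* if it contains an $r$ with $r\to^c_Dr$.

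The *rank* of $X$ is the number of $c$-classes, summed over all $c\in C$. It is at most $R=|Q||C|$. The *weight* $\mathrm{wt}(X)$ of an arbitrary profile is the largest rank of an idempotent of the form $UXU'$. Clearly, $\mathrm{wt}(XY)\le\min(\mathrm{wt}(X),\mathrm{wt}(Y))$.

**Lemma 6.** If $X$ is an unstable idempotent, then $\mathrm{wt}(X^\sharp)<\mathrm{wt}(X)$.

*Proof.* First, some class of $X$ is not even. Suppose otherwise, and let $(p,c,q)\in X=X^{|Q|+2}$. A corresponding chain of triples repeats an inner state $r$, which therefore lies in a $c$-class. This class contains an $r'$ with $r'\to_D^cr'$. Insert a detour from $r$ to $r'$, along this even loop, and back to $r$. This leaves the maximal priority $c$ unchanged. So $(p,c,q)\in X^\sharp$, and $X$ is stable, a contradiction.

Now let $Y=UX^\sharp U'$ be idempotent. For each $c$-class of $Y$, pick a member $y$ and a state $r$ with

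$$y\to^c_{UX}r\to^c_Dr\to^c_{XU'}y.$$

Map the class of $y$ to the even $c$-class of $X$ containing $r$. If $y$ and $y'$ yield $r$ and $r'$ in the same class, then $y\to^c_{UX}r\to^c_Dr\to^c_Xr'\to^c_{XU'}y'$. Thus $y\to^c_Yy'$, and symmetrically $y'\to^c_Yy$. So the map is injective, and the rank of $Y$ is smaller than that of $X$, which is at most $\mathrm{wt}(X)$. ∎

A *type* is a tuple $(p,c,q,X)$, where $p$ and $q$ are states of $\mathfrak N$, $c$ is a priority of $\mathfrak N$, and $X$ is a profile. Weight and stability of a type refer to $X$. Types are multiplied by

$$(p,c,q,X)(q,c',q',Y)=(p,\max(c,c'),q',XY),$$

and all other products equal an additional zero element. The *stabilization* of an idempotent type $\tau=(p,c,p,X)$ with even $c$ is $\tau^\sharp=(p,c,p,X^\sharp)$.

Every transition $(p,a,c,q)$ of $\mathfrak N$ yields a *generator* $(p,c,q,X_a)$, where $X_a$ consists of the triples of the $a$-transitions of $\mathfrak B$. Let $T$ be the closure of the generators under non-zero products and stabilization.

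**Lemma 7.** Membership in $T$ is decidable in space polynomial in $|\mathcal S|+|\varphi_A|+|\varphi_G|$.

*Proof.* Let $T_0$ consist of the non-zero products of generators. Let $T_{j+1}$ consist of the non-zero products of elements of $T_j$ and their stabilizations.

We claim that every type in $T_{j+1}\setminus T_j$ has weight at most $R-j-1$. Such a type has a factor $\tau^\sharp\notin T_j$ with $\tau\in T_j$. Then $\tau$ is unstable, and $\tau\notin T_{j-1}$ if $j>0$. So $\mathrm{wt}(\tau)\le R-j$ by induction, and Lemma 6 proves the claim. Hence $T=T_R$.

A type takes polynomially many bits. Membership in $T_{j+1}$ is a reachability problem on types, whose edges can be tested using membership in $T_j$. Savitch's algorithm needs polynomial space on each of the $R+1$ levels of this recursion. ∎

A type $(p,c,q,X)$ *$B$-describes* a path of $\mathfrak N$ if the path has triple $(p,c,q)$, and every triple in $X$ belongs to a path of $\mathfrak B$ with the same label and cost at most $B$. By (C1), products describe concatenations, and the bounds add up. We also need the following observation.

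**(D)** If three or more consecutive paths are $B$-described by the same idempotent type with profile $X$, then every triple in $X^\sharp$ belongs to a path of cost at most $4B$ on their concatenated label.

To see this, take the even loop on all segments except the first and the last, and apply (C1) and (C2).

**Lemma 8.** For every $k\ge1$ there is a $B$ such that every non-empty finite path of $\mathfrak N$ of cost at most $k$ is $B$-described by a type in $T$.

*Proof.* Let $m=k+3$. Consider a path cut into segments, each $B_0$-described by a type in $T$. Call this sequence of types *wild* if some infix splits into $m$ groups whose products all equal the same unstable idempotent. Otherwise, call it *tame*.

Simon's factorization forest theorem [24] provides an $h$, depending only on $T$, such that the sequence is the sequence of leaves of a tree of height at most $h$ with the following property. Every inner node has two children, or the products below its children all equal the same idempotent.

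Suppose the sequence is tame. At a node with fewer than $m$ children, the bound grows by a factor of at most $m$. At every other node the idempotent is stable, so by (D) the bound grows by a factor of at most $4\le m$. Hence, the product of a tame sequence $m^hB_0$-describes the path.

We now prove the following by induction on $j$. For every $B_0$ there is a $B$ such that a path of cost at most $k$ is $B$-described by a type in $T$ whenever it can be cut into segments that are $B_0$-described by types in $T$ of weight at most $j$. The lemma is the case $j=R$ and $B_0=1$, with single transitions as segments.

For $j=0$, the sequence is tame by Lemma 6. For $j>0$, repeatedly cut off the shortest wild prefix, until a tame or empty rest remains. In each piece cut off, choose a shortest infix witnessing wildness. It is a suffix of the piece. By minimality, its $m$ groups and the part before it are tame.

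Let $\tau$ be the common product of the groups. Its priority is even, since $m>k$ and the path has cost at most $k$. So $\tau^\sharp\in T$. Let $\sigma$ be the product of the part before the groups, omitted if that part is empty. By (D), the type $\sigma\tau^\sharp$ describes the piece with bound $5m^hB_0$. By Lemma 6, its weight is less than $j$. Apply the induction hypothesis to the sequence of pieces, and multiply by the product of the rest. ∎

Let $p_0$ and $q_0$ be the initial states of $\mathfrak N$ and $\mathfrak B$, and write $\top$ for the top priority of either automaton. A *lasso* consists of a type $(p_0,c,p,X)\in T$ and an idempotent type $(p,\top,p,Y)\in T$. It is *covered* if there are $q$ and $c'$ with $(q_0,c',q)\in XY$ and $(q,\top,q)\in Y$.

**Lemma 9.** Condition $(*)$ holds if and only if some lasso is not covered.

*Proof.* Suppose all lassos are covered. Fix $k$, take $B$ from Lemma 8, and consider an accepting run of $\mathfrak N$ of cost at most $k$ on a word $\lambda$. Choose infinitely many positive positions that carry the same state and are separated by accepting transitions. Color each pair of them by a type in $T$ that $B$-describes the segment between them.

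By Ramsey's theorem, the run consists of a non-empty prefix and infinitely many segments of the same color $\tau$. Some power $\tau^e$ with $e\le|T|$ is idempotent, and it $eB$-describes each group of $e$ segments. Together with a type that $B$-describes the prefix, it forms a lasso. As this lasso is covered, (C1) and (C2) yield an accepting run of $\mathfrak B$ on $\lambda$ of cost at most $(3|T|+1)B$. This bound is independent of $\lambda$, so $(*)$ fails.

For the converse, we claim that for every $(p,c,q,X)\in T$ there is a $k$ with the following property. For every $K$, some path of $\mathfrak N$ with triple $(p,c,q)$ and cost at most $k$ has a label on which every path of $\mathfrak B$ of cost at most $K$ has its triple in $X$.

This holds for generators and is preserved by products. For a stabilization, repeat the path $|Q|(K+1)+2$ times. By (C2), its cost at most doubles. A path of $\mathfrak B$ of cost at most $K$ on the new label has the same state at $K+2$ inner borders. One of the $K+1$ loops between them is not odd, so the triple of the path is in $XDX$. This proves the claim.

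Apply the claim to both types of a lasso that is not covered. We obtain a $k$ and, for every $K$, labels $u$ and $v$ as in the claim with $uv^\omega\in L_k(\mathfrak N)$. An accepting run of $\mathfrak B$ on $uv^\omega$ of cost at most $K$ would visit some state $q$ at infinitely many borders, and $q$ would cover the lasso. So $uv^\omega\notin L_K(\mathfrak B)$, and $(*)$ holds. ∎

*Proof of Theorem 3.* Hardness is inherited from LTL [25], which embeds into BLDL with linear growth. For membership, enumerate all pairs of types and use Lemmas 7 and 9. ∎

## 5 Realizability

**Theorem 4.** Realizability for well-formed BLDL formulas is 2EXPTIME-complete, with or without an assumption.

In the alternating color technique, a player certifies a bound by coloring the play as it evolves. Here, the player selects transitions instead.

Let $\mathfrak A=(Q,\Sigma,q_0,\Delta)$ be a priority automaton with $N$ states, and let $V=Q\times\{0,\dots,2N^2\}$. A *pruning* of $\mathfrak A$ on $w$ is a graph $\Gamma$ over $V$ in which every edge of $\Gamma_t$ projects to a transition on $w_t$ of the same priority. It is *successful* if some path from a copy of $q_0$ at time $0$ has infinitely many accepting edges. A successful pruning with $\|\Gamma\|\le K$ shows that $w\in L_K(\mathfrak A)$.

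**Lemma 10 (Online pruning).** For every $k\ge1$ one can assign to each word $w$ a pruning $\Gamma$ such that
1. $\Gamma_t$ depends only on $w_0\cdots w_t$,
2. $\|\Gamma\|<6(k+1)^d$, and
3. $\Gamma$ is successful if $w\in L_k(\mathfrak A)$.

Note that $V$ does not depend on $k$. On finite words, it suffices to keep a run with the best score for each state [2]. On infinite words this fails, since the best runs may never accept. We therefore use a Safra tree whose nodes store scores. The tree may grow without bound, but at each time only $N^2$ of its nodes contribute to $\Gamma$.

*Proof.* Take $f_c$ and $H$ for the bound $k$. A *vector* is a map $s\colon Q\to\{0,\dots,2H-1,\infty\}$. Its *support* consists of the states with finite value, and its *core* of those with value below $H$. For a letter $a$, let

$$(s\cdot a)(q)=\min\{f_c(s(p))\mid(p,a,c,q)\in\Delta\},$$

where an empty minimum, or one that is at least $2H$, is replaced by $\infty$. Define $s\circ a$ in the same way, using accepting transitions only. Both operations are monotone in $s$, and $s\cdot a\le s\circ a$.

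*The tree.* We maintain a finite tree in which siblings are ordered by age. Each node $v$ has a main vector $s_v$ and a helper vector $h_v$. Initially there is only the root, whose main vector has value $0$ at $q_0$. All other entries of its two vectors are $\infty$. A letter $a$ is processed in three steps.

1. For every node $v$, using the old vectors, replace $s_v$ by $s_v\cdot a$ and $h_v$ by $\min(h_v\cdot a,\,s_v\circ a)$. Also give $v$ a new youngest child with main vector $s_v\circ a$ and helper vector $\infty$.
2. Simultaneously for all nodes $u$ and states $q$, if $q$ is in the core of the main vector of an older sibling of $u$, set both entries for $q$ to $\infty$ in $u$ and in all its descendants.
3. Every node $v$ for which $s_v$ and $h_v$ have the same support *flashes*. Its proper descendants are deleted, and $h_v$ is set to $\infty$.

Each step preserves $s_v\le h_v$ for all nodes $v$, and $h_v\le s_u$ for all children $u$ of $v$. The tree at time $t$ is the one obtained after $t$ letters.

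Call $v$ *live* if the core of $s_v$ is non-empty. After Step 3, the supports of the main vectors decrease strictly along each branch. So live nodes have depth less than $N$. The cores of the main vectors of siblings are disjoint and contained in that of their parent. So there are at most $N$ live nodes of each depth, and at most $N^2$ in total.

*The pruning.* At each time we create *tokens*, each with a state $q$ and a *potential*:

- a base token of potential $s_{\mathrm{root}}(q)$;
- for every live $v$, a helper token of potential $2H+h_v(q)$;
- for every live $v$, a main token of potential $4H+s_v(q)$.

Only tokens of finite potential are created. Numbering the live nodes identifies the tokens with elements of $V$.

The set $\Gamma_t$ has an edge of priority $c$ from a token with state $p$ and potential $z$ at time $t$ to a token with state $q$ and potential $z'$ at time $t+1$ whenever $(p,w_t,c,q)\in\Delta$ and $f_c(z)\le z'$. The first claim is clear, and the second follows from Lemma 1.1.

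We will use two properties of this definition. An accepting transition gives an edge between any two tokens with the right states. For $c<2d$, the map $f_c$ commutes with adding multiples of $H$.

*A node that flashes infinitely often.* Let $q_0q_1\cdots$ be an accepting run on $w$ of cost at most $k$, with priorities $c_0c_1\cdots$. A node $v$ *carries* the run at time $t$ if $f_u(s_v(q_t))<2H$ for every finite prefix $u$ of $c_tc_{t+1}\cdots$, including the empty one. By Lemma 1.2, this holds whenever $q_t$ is in the core of $s_v$. Step 1 preserves carrying. So a node stops carrying the run only if it is deleted, or if it loses the current state in Step 2.

Call a node *permanent* if it carries the run from some time on. The root is permanent. A permanent node is live from some time on: its value on the run becomes $0$ at the next accepting transition, and then stays below $H$ by Lemma 1.2. Hence, there is a permanent node $v$ of maximal depth.

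Suppose $v$ flashes only finitely often. Then, from some time on, $v$ carries the run and none of its children is deleted. At the next accepting transition of the run, Step 1 creates a child with the current state in its core.

Now let a child $u$ that carries the run lose the current state in Step 2. As $v$ keeps this state, the cause is an older sibling of $u$ with the state in its core. The oldest such sibling keeps the state and thus carries the run. The run can move to an older sibling only finitely often. So some child of $v$ is permanent, which contradicts the choice of $v$.

*An accepting path.* Let $t_1<t_2<\cdots$ be the successive times at which $v$ has just flashed, starting so late that $v$ is live at all times from $t_1$ on. For the tokens of $v$ after time $t_1$, the minima in Step 1 give the following.

- Every main token has an incoming edge from a main token of $v$.
- Every helper token has an incoming edge from a helper token of $v$, or an accepting incoming edge from a main token of $v$.
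- At time $t_{i+1}$, every main token also has an incoming edge as in the second item. Indeed, its state was in the support of $h_v$ before Step 3, and its potential exceeds every helper potential.

At time $t_i$, the node $v$ has no helper tokens. Tracing edges backwards, we find that every main token of $v$ at time $t_{i+1}$ is reached from one at time $t_i$ by a path with an accepting edge. König's lemma yields an infinite path with infinitely many accepting edges.

Take an accepting edge on this path, leaving a token with state $p$ at time $t$. Since $s_{\mathrm{root}}$ is below all other vectors, there is a base token for $p$ at time $t$. It has an accepting edge to the same target, and it is reachable through base tokens from $q_0$ at time $0$. So $\Gamma$ is successful. ∎

Now let $\mathfrak N_A=\mathfrak N_{\varphi_A}$ and $\mathfrak N_G=\mathfrak N_{\varphi_G}$, with prunings over $V_A$ and $V_G$. We extend the realizability game to a game $\mathcal G$. After the letter of round $t$ has been chosen, Player $I$ picks the set $\Gamma^A_t$ of a pruning of $\mathfrak N_A$. Then Player $O$ picks the set $\Gamma_t^G$ of a pruning of $\mathfrak N_G$. Player $O$ wins if

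- $\Gamma^A$ is not even, or
- $\Gamma^G$ is even, and it is successful provided $\Gamma^A$ is.

This condition is $\omega$-regular, so one of the players has a finite-state winning strategy.

**Lemma 11.** If a strategy with $m$ memory states produces only even graphs over $V$, then all of them satisfy $\|\Gamma\|<m|V|$.

*Proof.* A path with $m|V|$ consecutive blocks has two borders with the same memory state and the same element of $V$. If the opponent repeats the moves between them forever, the resulting graph is not even. ∎

**Lemma 12.** The pair $(\varphi_A,\varphi_G)$ is realizable if and only if Player $O$ wins $\mathcal G$.

*Proof.* By Theorem 1, realizability means that for every $k$ there are a $K$ and a strategy with no outcome in $L_k(\mathfrak N_A)\setminus L_K(\mathfrak N_G)$.

Suppose Player $I$ wins $\mathcal G$ with $m$ memory states. All his prunings are even, so their cost is less than $k=m|V_A|$. Take any $K$ and any strategy for Player $O$ in the realizability game. Let her follow it and choose $\Gamma^G$ by Lemma 10 for the bound $K$. Then $\Gamma^G$ is even. As she loses, $\Gamma^A$ is successful and $\Gamma^G$ is not. So the outcome is in $L_k(\mathfrak N_A)\setminus L_K(\mathfrak N_G)$.

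Suppose Player $O$ wins $\mathcal G$ with $m$ memory states, and fix $k$. In the realizability game, she follows this strategy and simulates the choice of $\Gamma^A$ by Lemma 10 for the bound $k$. Let $\mathfrak P$ recognize the even graphs over $V_A$. By Lemma 2, there is a $B$ with $\|\Gamma^A\|_{\mathfrak P}\le B$ in all resulting plays.

We claim that $\|\Gamma^G\|<K$ for $K=m|V_G||\mathfrak P|(B+1)$. Otherwise, some path has $B+2$ borders of consecutive blocks that agree on the memory state, the element of $V_G$ and the state of $\mathfrak P$. On one of the $B+1$ segments between them, the run of $\mathfrak P$ has an even maximum. If Player $I$ repeats his moves from this segment forever, then $\Gamma^A$ is even and $\Gamma^G$ is not. This is impossible against a winning strategy.

If the outcome is in $L_k(\mathfrak N_A)$, then $\Gamma^A$ is even and successful. So $\Gamma^G$ is successful, and the outcome is in $L_K(\mathfrak N_G)$. ∎

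*Proof of Theorem 4.* Hardness is inherited from LTL [22].

The sets $V_A$ and $V_G$ have exponential size, so there are doubly-exponentially many moves. For each of the two prunings, "not even" and "successful" are recognized by Büchi automata with exponentially many states. Determinize these four automata and combine them by a latest appearance record over their priorities [12]. This turns $\mathcal G$ into a parity game of doubly-exponential size with exponentially many priorities, which can be solved in doubly-exponential time. ∎

The pruning technique also bounds the valuations.

**Corollary 1.** Let $\varphi$ be a well-formed formula of size $n$.
1. If $\mathcal S$ satisfies $\varphi$ with respect to some valuation, then it does so with values at most $|\mathcal S|\,2^{\mathrm{poly}(n)}$.
2. If $\varphi$ is realizable, then it is realized by a finite-state strategy such that the number of states and all values are at most $2^{2^{\mathrm{poly}(n)}}$.

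*Proof.* For the second claim, consider $\mathcal G$ without $\Gamma^A$, where Player $O$ has to produce an even and successful pruning of $\mathfrak N_\varphi$. She wins by Lemma 10, and hence with doubly-exponential memory. Now apply Lemma 11 and Theorem 1.1.

For the first claim, let Player $I$ build a run of $\mathcal S\times\mathfrak M_\varphi$, losing if he gets stuck. Player $O$ builds a pruning of $\mathfrak B_\varphi$ on its label. She wins if the pruning is even, and successful provided the run is accepting.

By Theorem 1.2, $L(\mathcal S\times\mathfrak M_\varphi)\subseteq L_K(\mathfrak B_\varphi)$ for some $K$, so she wins by Lemma 10. As $\mathfrak B_\varphi$ has polynomially many states, memory $|\mathcal S|\,2^{\mathrm{poly}(n)}$ suffices, including the current state of the run. By Lemma 11, the inclusion holds for $K=|\mathcal S|\,2^{\mathrm{poly}(n)}$. By Theorem 1.2, every trace then satisfies $\varphi$ with bound $\kappa(K+1)$. ∎

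Exponential and doubly-exponential values, respectively, are already necessary for parametric LTL [17, 29].

## 6 Two Harder Problems

All our translations change the bound, and our iterations are bounded only from above. We show that neither feature can be given up. Let $r^{\ge x}$ denote at least $x$ iterations of $r$. A formula in which this operator occurs only negatively still becomes easier to satisfy as $x$ grows.

**Theorem 5.** The following problems are EXPSPACE-hard, even with a single variable $x$.
1. Given $\mathcal S$ and a positive BLDL formula $\varphi$, does $\mathcal S$ satisfy $\varphi$ for $x=2$?
2. Given $\mathcal S$ and an LDL formula $\varphi$ extended by negative occurrences of $r^{\ge x}$, does $\mathcal S$ satisfy $\varphi$ for some value of $x$?

The first claim is in the spirit of the classical hardness result for expressions with squaring [19].

*Proof.* We use the following EXPSPACE-complete problem [8]. Given tiles with horizontal and vertical constraints, a first tile, a last tile, and $n$ in unary, is there a tiling with $2^n$ columns and finitely many rows?

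Let $\ell_1,\dots,\ell_m$, with $m=2n$, be the literals over the bits of a column number. A cell with tile $\theta$ is encoded as

$$\mathsf c_0\,B_1\,\mathsf c_1\cdots B_m\,\mathsf c_m\ \theta\ \mathsf o_m\,A_m\cdots\mathsf o_1\,A_1\,\mathsf o_0,$$

where $\mathsf c_i$ and $\mathsf o_i$ are letters and $A_i,B_i\in\mathsf a^*$. The word $A_i$ is non-empty exactly if $\ell_i$ holds for the column, and $B_i$ is non-empty exactly if it does not. Each row is followed by $\#$, and the last $\#$ by infinitely many padding letters.

A routine LDL formula $\chi$ of polynomial size describes this format, the binary counting of the columns, the horizontal constraints, and the first and last tile. Let $\mathcal S$ generate all words that start with $\mathsf c_0$. For ${\bowtie}\in\{\le,\ge\}$, put

$$r_0=\mathsf o_0;(\neg\#)^*;\#;(\neg\#)^*;\mathsf c_0,\qquad r_i=\mathsf o_i;(\mathsf a+r_{i-1})^{\bowtie x};\mathsf c_i.$$

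On a model of $\chi$, the expression $r_m$ leads from just after the tile of a cell to the tile of a cell in the next row. It does so exactly if $|A_i|+1+|B_i'|\bowtie x$ for all $i$, where $B_i'$ belongs to the second cell. Let $\mathrm{next}(\theta)$ be the disjunction of the tiles that may follow $\theta$ vertically.

For the first claim, take $\le$ and $x=2$, and let $\chi$ also forbid the infix $\mathsf{aa}$. The condition says that $A_i$ and $B_i'$ are never both non-empty, which means that the columns agree. Hence

$$\psi=\chi\wedge\textstyle\bigwedge_\theta[\mathtt{tt}^*;\theta][r_m]\,\mathrm{next}(\theta)$$

has a model for $x=2$ if and only if there is a tiling. The formula $\varphi=\neg\psi$ is positive, and $\mathcal S$ satisfies it for $x=2$ if and only if there is no tiling.

For the second claim, take $\ge$ and

$$\psi=\chi\wedge\textstyle\bigwedge_\theta[\mathtt{tt}^*;\theta]\big(\langle\mathtt{tt}^*;\#;\mathtt{tt}^*;\#\rangle\mathtt{tt}\to\langle r_m\rangle\,\mathrm{next}(\theta)\big).$$

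For $x\ge2$, a match requires that $A_i$ and $B_i'$ are never both empty, which again forces the columns to agree. So a model yields a tiling. Conversely, a tiling yields a model for every $x$, by making all non-empty $A_i$ and $B_i$ longer than $x$. Thus, $\mathcal S$ satisfies $\neg\psi$ for some $x$ if and only if there is no tiling. ∎

## 7 Conclusion

Allowing parameters to bound iterations, together with $\omega$-iteration, turns PLDL into a logic for all regular cost functions over infinite words. For well-formed formulas, model checking and realizability keep the complexities they have for LTL. This relies on the valuation being quantified, since checking the single value $2$ is EXPSPACE-hard. It also relies on iterations being bounded from above.

Two questions remain open here. We do not know whether Theorem 2 holds without the operator $r^\omega$. Also, our assume-guarantee strategies may depend on the valuation of the assumption. We have not determined the complexity of finding one strategy for all such valuations, as is done for PROMPT-LTL in [11].
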